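# A completeness theorem for the deterministic evaluation of Gaussian linear chance constraints with recourse

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 68Q17, 68Q87, 52B55.

*Key words and phrases.* Chance constraints, two-stage stochastic programming, networks with random demands, volume of polytopes, derandomization.

**Abstract.** The probability that a linear system with Gaussian right-hand side is solvable can be estimated by sampling in polynomial time. We show that it can be estimated deterministically in quasi-polynomial time if and only if every randomized polynomial-time algorithm for a promise problem can be derandomized in quasi-polynomial time. This holds already for independent standard normal right-hand sides, integer data written in unary, and the task of distinguishing probability at least 0.9 from probability at most 0.1. The same equivalence holds for the expectation of Lipschitz linear recourse functions and for the volume of polytopes given as projections. For transportation networks with independent Gaussian demands, junction nodes and capacities written in binary, partial derivatives of the chance constraint can be approximated in deterministic polynomial time if and only if promise-P equals promise-BPP. For networks with unit variances and unary data, evaluating the constraint in quasi-polynomial time is equivalent to the corresponding derandomization of Boolean formulas.

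## 1. Introduction

A chance constraint requires a system of random inequalities to hold with a prescribed probability. The basic linear case is

$$\mathbb P(A\xi\le z)\ge p, \tag{1}$$

where $z$ is a decision and $\xi$ is a Gaussian vector [24]. Optimization algorithms need values and gradients of this probability with controlled error. Henrion and Möller [16] showed that, for nondegenerate systems, each partial derivative is a one-dimensional density times another probability of the same type. Accurate values therefore give accurate gradients.

Their application is a transportation network that must meet random demands. There the system (1) is not part of the data. It arises by eliminating the flow variables and has one inequality for every set of nodes. Other models with a linear second-stage decision, or *recourse*, lead to similarly large systems.

Sampling avoids the elimination, since each sample requires just one linear program [20, 25]. Its error bounds, however, hold only with high probability. One would like a method of comparable complexity whose error bound always holds. For explicitly listed inequalities, the following is known.

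**Theorem 1.1** (Harsha, Klivans and Meka [15])**.** *For each fixed $\delta>0$, the probability $\mathbb P(A\xi\le z)$, with $\xi$ standard normal, can be approximated within $\delta$ deterministically in time quasi-polynomial in the length of $(A,z)$.*

Here, quasi-polynomial in $L$ means $\exp((\log L)^{O(1)})$. Further deterministic algorithms for structured Gaussian integrals are given in [3].

We determine when Theorem 1.1 extends to constraints with recourse. It does so **if and only if all randomized polynomial-time algorithms for promise problems can be derandomized in quasi-polynomial time** (Theorem 3.2). The same construction applies to two-stage linear programs and to volumes of projected polytopes. For the network model of [16], we obtain separate equivalences for gradients and for values.

The earlier hardness results that we know of are of two other kinds. Some concern exact or exponentially accurate computation [7, 14], which is beyond sampling as well. Others concern convex bodies accessible only through an oracle [2, 9]. Our results concern fully specified linear systems, at an accuracy that sampling reaches in polynomial time.

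## 2. Linear chance constraints with recourse

Let $W$ be a matrix with $m$ rows, let $z\in\mathbb R^m$ and let $\xi\sim\mathcal N(0,I_m)$. We consider

$$\varphi(z):=\mathbb P(\exists y:\ \xi+Wy\le z). \tag{2}$$

By Farkas' lemma, $\varphi(z)=\mathbb P(A\xi\le Az)$, where the rows of $A$ generate the cone $\{\lambda\ge0:W^T\lambda=0\}$. Thus $\varphi(z)\ge p$ is a constraint of type (1). We ask for very little information about it.

**Definition 2.1.** In the problem VALUE, integer data $W,z$ are given in unary. One must accept if $\varphi(z)\ge0.9$ and reject if $\varphi(z)\le0.1$.

This is a *promise problem*: on other inputs either answer is allowed. We compare it with the basic problem of derandomization.

**Definition 2.2.** In the circuit acceptance problem CAP, a Boolean circuit $C:\{0,1\}^n\to\{0,1\}$ is given. Call $C$ *positive* if it accepts at least $2/3$ of its inputs, and *negative* if it accepts at most $1/3$. One must distinguish these cases.

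A randomized polynomial-time algorithm with a fixed input is a circuit in its random bits. Hence CAP is complete for promise-BPP, the class of promise problems solvable by such algorithms (see [11]). We refer to three statements:

- **(P)** CAP has a deterministic polynomial-time algorithm, that is, promise-P = promise-BPP.
- **(QP)** CAP has a deterministic quasi-polynomial-time algorithm.
- **(QF)** CAP restricted to Boolean formulas has a deterministic quasi-polynomial-time algorithm.

All three are widely conjectured, and none is known.

Statements (P) and (QP) also apply to numerical algorithms. Suppose a randomized polynomial-time algorithm approximates a number within $\delta$ with probability at least $2/3$. Comparing its output with a threshold gives a circuit, which is positive or negative whenever the threshold is more than $\delta$ away from the number. Bisection with an algorithm for CAP then finds the number within $2\delta$.

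Two obstacles stand in the way of reducing CAP to VALUE. First, the event in (2) is convex, so the system cannot simply read the signs of $\xi$ and pass them to a circuit. The circuit has to act as a small perturbation of a convex function.

Second, the usual simulation of circuits by linear inequalities, which goes back to [6], is unstable. Errors can double at each layer, so the resulting perturbation may be exponentially small and invisible at the accuracy of VALUE. Such margins have been studied by Hrubeš [17]. The next section overcomes both obstacles.

## 3. Main result

We first represent an arbitrary circuit by a linear system with a constant margin. We may assume that $C$ consists of NAND gates and has $S\ge2$ wires. They are numbered in topological order, with inputs $1,\dots,n$ and output $S$.

**Lemma 3.1.** *In time $S^{O(\log S)}$ one can construct a system $\mathcal F$ of $Z\ge n+1$ linear inequalities in variables $y$, and linear forms $t_0(y),\dots,t_n(y)$, with the following properties.*

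1. *Some solution of $\mathcal F$ has $t_0=1$ and $t_1=\dots=t_n=0$.*
2. *If $C(s)=1$, some solution has $t_0+\sum_i t_is_i=0$ and $|t_i|\le1$ for $1\le i\le n$.*
3. *If $y$ violates no inequality by more than $\eta\ge0$, then for every $s\in\{0,1\}^n$,*
$$t_0(y)+\sum_{i=1}^n t_i(y)s_i\ \ge\ 0.99\,(1-C(s))-2Z\eta .$$

*All coefficients lie in $[-1,1]$ and have a common denominator $q=O(S\log S)$. The right-hand sides are integers.*

The system describes the strategies in a game in which a player defends a claim about the circuit against random challenges. Merging claims along a curve is a technique from interactive proofs [21]. Public-coin protocols with small memory for general computations are due to Fortnow and Lund [10]; see also [13]. For the link between such games and Markov decision processes, see Condon [5]. We give a direct construction with the stability that we need.

*Proof.* Put $\ell=\lceil\log_2S\rceil$ and choose a prime $q$ with $200\ell S\le q\le400\ell S$. Choose distinct points $e_1,\dots,e_S\in\{0,1\}^\ell\subset\mathbb F_q^\ell$. Let $\chi_h$ be the multilinear polynomial that equals one at $e_h$ and zero at all other Boolean points. If $w_h(s)$ is the value of wire $h$ on input $s$, define

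$$P_g^s(r):=\sum_{h\le g}w_h(s)\chi_h(r)\qquad(0\le g\le S,\ r\in\mathbb F_q^\ell).$$

*States.* A state is a triple $(g,r,\alpha)$ with level $0\le g\le S$, $r\in\mathbb F_q^\ell$ and $\alpha\in\mathbb F_q$. It is *true for $s$* if $P_g^s(r)=\alpha$, and *false* otherwise. The initial state $v_0=(S,e_S,1)$ is true exactly when $C(s)=1$.

*Actions.* The available actions and their successors do not depend on $s$. Their costs are affine functions of $s$.

- At any state one may resign, at cost $1$ and with no successor.
- At a state $(0,r,0)$ one may stop, at cost $0$ and with no successor.
- At $(g,r,\alpha)$ with $1\le g\le n$ one may declare a bit $j$. The cost is $s_g$ if $j=0$ and $1-s_g$ if $j=1$. The successor is $(g-1,r,\alpha-j\chi_g(r))$.
- At $(g,r,\alpha)$ with $g>n$, let $h,h'$ be the inputs of gate $g$. Let $\gamma:\mathbb F_q\to\mathbb F_q^\ell$ be the curve of degree at most two with $\gamma(0)=r$, $\gamma(1)=e_h$ and $\gamma(2)=e_{h'}$. One may declare, at cost $0$, any polynomial $\psi$ of degree at most $2\ell$ such that
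$$\psi(0)+\bigl(1-\psi(1)\psi(2)\bigr)\chi_g(r)=\alpha. \tag{3}$$
The successor is $(g-1,\gamma(\tau),\psi(\tau))$, with $\tau$ uniform in $\mathbb F_q$.

For an action $a$, let $o(a)$ be its state and let $p(a,v)$ be the probability that its successor is $v$. Write its cost as $c_a(s)=c_{a0}+\sum_i c_{ai}s_i$. The system $\mathcal F$ is

$$y_a\ge0\quad\text{for all }a,\qquad \Delta_v(y):=\sum_{a:\,o(a)=v}y_a-\sum_a p(a,v)y_a\ \ge\ \mathbf 1_{\{v=v_0\}}\quad\text{for all }v.$$

Put $t_i(y)=\sum_a c_{ai}y_a$. There are $(S+1)q^{\ell+1}$ states, each with at most $q^{2\ell+1}+1$ actions. This gives the assertions on size and coefficients.

Any strategy yields a solution of $\mathcal F$, by taking $y_a$ to be the probability that $a$ is used. Immediate resignation proves assertion 1.

For assertion 2, declare $\psi=P_{g-1}^s\circ\gamma$ at each gate, declare the correct bit at each input, and finally stop. We have $\psi(1)=w_h(s)$ and $\psi(2)=w_{h'}(s)$, so (3) holds at every true state. All visited states are then true, and the total cost at $s$ is zero. Only actions at level $i$ contribute to $t_i$, and this level is visited once. Hence $|t_i|\le1$.

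For assertion 3, fix $s$. Set $V(v)=0$ at true states and $V(v)=1-2\ell g/q$ at false states of level $g$. Then $0\le V\le1$. We claim that

$$\rho_a:=c_a(s)+\sum_v p(a,v)V(v)-V(o(a))\in[0,2]. \tag{4}$$

The upper bound is clear. The lower bound is clear if $o(a)$ is true or $c_a(s)=1$. Stopping is available only at true states. A correct bit declared at a false state leads to a false state with a larger value of $V$.

It remains to consider a polynomial $\psi$ declared at a false state. It differs from $P_{g-1}^s\circ\gamma$, since otherwise (3) would make the state true. Both polynomials have degree at most $2\ell$, so they agree at no more than $2\ell$ points. The successor is therefore false with probability at least $1-2\ell/q$, and

$$\sum_v p(a,v)V(v)\ge\Bigl(1-\frac{2\ell}q\Bigr)\Bigl(1-\frac{2\ell(g-1)}q\Bigr)\ge1-\frac{2\ell g}q .$$

This proves (4). If $y$ satisfies $\mathcal F$ up to $\eta$, then

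$$t_0+\sum_i t_is_i=\sum_a c_a(s)y_a=\sum_a\rho_ay_a+\sum_vV(v)\Delta_v(y)\ge V(v_0)-2Z\eta .$$

Finally, $V(v_0)\ge0.99(1-C(s))$ by the choice of $q$. □

Next we couple this system to a real vector $x\in\mathbb R^n$. Let $\varepsilon=1/(100n)$ and define the recourse function

$$f(x):=\min\Bigl\{\varepsilon t_0(y)+\sum_{i=1}^n\bigl(x_i+\varepsilon t_i(y)\bigr)^+ :\ y\text{ solves }\mathcal F\Bigr\}. \tag{5}$$

Let $s(x)$ have components $s_i(x)=\mathbf 1_{\{x_i\ge0\}}$. These bits are the slopes of the positive parts in (5), so the system receives its input in the form of marginal prices. Put

$$\begin{aligned}
f_-(x)&:=\sum_i x_i^+ +0.99\,\varepsilon\,\bigl(1-C(s(x))\bigr),\\
f_+(x)&:=\sum_i x_i^+ +\varepsilon\,\mathbf 1\{C(s(x))=0\ \text{ or }\ \min_i|x_i|<\varepsilon\}.
\end{aligned}$$

**Lemma 3.2.** *One has $f_-\le f\le f_+$.*

*Proof.* The lower bound follows from $(x_i+\varepsilon t_i)^+\ge s_i(x)(x_i+\varepsilon t_i)$ and Lemma 3.1(3). Lemma 3.1(1) gives $f(x)\le\sum_i x_i^++\varepsilon$. If $C(s(x))=1$ and all $|x_i|\ge\varepsilon$, use the solution from Lemma 3.1(2). For it, $(x_i+\varepsilon t_i)^+=s_i(x)(x_i+\varepsilon t_i)$, so its objective value is $\sum_i x_i^+$. □

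Let $X\in\mathbb R^n$ have independent components, either all standard normal or all uniform on $[-1,1]$. Write $\mu=\mathbb EX_1^+$. The bits $s(X)$ are uniform, and $\mathbb P(\min_i|X_i|<\varepsilon)\le0.01$. Consequently,

$$\begin{aligned}
\mathbb Ef_+(X)&\le n\mu+0.35\,\varepsilon&&\text{if $C$ is positive},\\
\mathbb Ef_-(X)&\ge n\mu+0.66\,\varepsilon&&\text{if $C$ is negative}.
\end{aligned} \tag{6}$$

Compute a multiple $b$ of $\varepsilon/100$ with $|b-n\mu-\varepsilon/2|\le\varepsilon/100$. For $x^1,\dots,x^M\in\mathbb R^n$, consider the following system in $(y^j,u^j)_{j\le M}$:

$$x_i^j+\varepsilon t_i(y^j)-u_i^j\le0\qquad(i\le n,\ j\le M), \tag{7}$$

$$y^j\text{ solves }\mathcal F,\qquad u^j\ge0\quad(j\le M),\qquad \sum_j\Bigl(\varepsilon t_0(y^j)+\sum_i u_i^j\Bigr)\le Mb. \tag{8}$$

**Lemma 3.3.** *Let $x^1,\dots,x^M$ be independent copies of $X$. Put $\eta=\varepsilon/(100Z)$ and $\delta_M=2\exp(-10^{-7}M/n^3)$.*

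1. *If $C$ is positive, then (7)–(8) is solvable with probability at least $1-\delta_M$.*
2. *If $C$ is negative, it is solvable with probability at most $\delta_M$, even when every inequality in (8) is relaxed by $\eta$.*

*Proof.* Consider a deviation of $\sum_{i,j}(x_i^j)^+$ from its mean by $M\varepsilon/20$ in a specified direction. Its probability is at most $\exp(-M\varepsilon^2/(800n))$. In the normal case this is Gaussian concentration for a $\sqrt{nM}$-Lipschitz function. In the uniform case it follows from Hoeffding's inequality.

The remaining summands of $\sum_j f_\pm(x^j)$ are independent and lie in $[0,\varepsilon]$. For their sum, the same deviation has probability at most $e^{-M/200}$. By (6), with probability at least $1-\delta_M$,

$$\sum_j f_+(x^j)\le Mb\ \ \text{ if $C$ is positive},\qquad \sum_j f_-(x^j)\ge Mb+0.05M\varepsilon\ \ \text{ if $C$ is negative}. \tag{9}$$

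The system is solvable exactly when $\sum_j f(x^j)\le Mb$. Hence Lemma 3.2 gives assertion 1.

A solution of the relaxed system satisfies $u_i^j\ge s_i(x^j)(x_i^j+\varepsilon t_i(y^j))-\eta$. Summing and applying Lemma 3.1(3), we get

$$\sum_j f_-(x^j)\le Mb+\eta+M(n+2Z\varepsilon)\eta\le Mb+3MZ\eta=Mb+0.03M\varepsilon .$$

This is incompatible with the second inequality of (9), which proves assertion 2. □

These lemmas yield the reduction.

**Theorem 3.1.** *Given a circuit $C$ with $S$ wires and an integer $k\ge1$, one can deterministically write down integer data $W,z$, in unary and in time $S^{O(\log S)}k^{O(1)}$, such that*

$$\varphi(z)\ge1-e^{-k}\ \text{ if $C$ is positive},\qquad \varphi(z)\le e^{-k}\ \text{ if $C$ is negative}.$$

*Proof.* Take $M=10^7n^3(k+2)$, so that $\delta_M\le e^{-k}/2$. Let $m$ be the number of inequalities in (7)–(8), and take the $x_i^j$ standard normal. The rows (7) already have the form required in (2).

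Put $R=m+k$ and $\Lambda=2R/\eta$. Write each row of (8) as $d^Tw\le d_0$, where $w$ collects the variables. Replace it by

$$\xi'+\Lambda d^Tw\le\Lambda d_0+R,$$

with a new independent standard normal variable $\xi'$. If $|\xi'|\le R$, the old row implies the new one, and the new row implies $d^Tw\le d_0+\eta$. The probability that some $|\xi'|$ exceeds $R$ is at most $2me^{-R^2/2}\le e^{-k}/2$. Lemma 3.3 now gives both probability bounds.

Since $\Lambda=200RZ/\varepsilon$, all right-hand sides are integers. Multiplying the coefficient matrix by $q/\varepsilon$ makes it integral and merely rescales the variables. All dimensions and entries are bounded by $S^{O(\log S)}k^{O(1)}$. □

**Theorem 3.2.** *VALUE has a deterministic quasi-polynomial-time algorithm if and only if* (QP) *holds. In that case, $\varphi(z)$ can be approximated within $1/k$, for arbitrary rational data in binary, in time quasi-polynomial in $k$ and the input length.*

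*Proof.* Apply Theorem 3.1 with $k=3$. Quasi-polynomial bounds are closed under composition, so an algorithm for VALUE gives (QP). Conversely, (QP) derandomizes the sampling algorithm of Proposition 6.1, as explained in Section 2. □

## 4. Discussion of the result

### 4.1. Consequences of a deterministic algorithm

By Theorem 3.1, a polynomial-time algorithm for VALUE would solve every problem in promise-BPP deterministically in time $L^{O(\log L)}$, where $L$ is the input length.

Even a quasi-polynomial algorithm would settle major open questions. Statement (QP) implies $\mathrm{BPP}\ne\mathrm{EXP}$ by the time hierarchy theorem. Impagliazzo, Kabanets and Wigderson [18] proved that it implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. Deterministic methods for (2) may well exist, but a proof that one of them is correct and efficient would also prove these separations.

### 4.2. Two-stage linear programs

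**Corollary 4.1.** *Consider recourse functions $f(x)=\min\{c^Ty:Wy\ge h+Tx\}$ with rational data, promised to be finite and $1$-Lipschitz in the $\ell_1$-norm. Let $\xi$ be standard normal. The number $\mathbb Ef(\xi)$ can be approximated within $1/k$ deterministically, in time quasi-polynomial in $k$ and the input length, if and only if* (QP) *holds.*

*Proof.* The function (5) has this form. It is finite by Lemma 3.2, and it is an infimum of $1$-Lipschitz functions. By (6), its expectation to accuracy $\varepsilon/10$ decides CAP.

Conversely, the Gaussian Poincaré inequality bounds the variance of $f(\xi)$ by the dimension of $\xi$. The Lipschitz condition controls the error from rounding samples. The sample mean is therefore a randomized polynomial-time approximation, to which (QP) applies. □

### 4.3. Volumes of projected polytopes

Dyer, Frieze and Kannan [8] approximate the volume of a convex body within a factor $1+1/k$ in randomized polynomial time. They require a membership oracle together with inscribed and circumscribed balls. Deterministic polynomial-time oracle algorithms incur an exponential factor [2, 9]. The next result is a counterpart for bodies whose full description is available.

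**Corollary 4.2.** *Fix $\theta\in(0,1)$. For full-dimensional polytopes*

$$K=\{x\in\mathbb R^d:\ \exists y,\ Ax+By\le h\}$$

*given by rational data, the following are equivalent:*

1. *$\operatorname{vol}K$ can be approximated within a factor $\exp(d^{1-\theta})$ in deterministic quasi-polynomial time.*
2. *$\operatorname{vol}K$ can be approximated within a factor $1+1/k$ deterministically, in time quasi-polynomial in $k$ and the input length.*
3. *Statement* (QP) *holds.*

*Proof.* Linear programming supplies the oracle and the balls for [8]. Derandomizing the resulting approximation of $\log\operatorname{vol}K$ shows that 3 implies 2. Clearly 2 implies 1.

Given a circuit, let $d=nM$ and let $K$ consist of the points of $[-1,1]^d$ for which (7)–(8) is solvable. It contains $[-1,0]^d$, by Lemma 3.1(1) and $b\ge\varepsilon$. Choose $M$, polynomial in $n$, so that $10^{-7}d/n^4\ge2d^{1-\theta}+2$.

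By the uniform case of Lemma 3.3, $2^{-d}\operatorname{vol}K$ is at least $1-\delta_M$ for positive circuits and at most $\delta_M$ for negative ones. The ratio of these bounds exceeds $\exp(2d^{1-\theta})$. Thus 1 implies 3. □

### 4.4. Fixed scenario sets

The construction also gives an unconditional restriction on deterministic scenario generation. Let $\pi$ be a finitely supported probability measure on $\mathbb R^n$. Suppose that a positive circuit with $S$ wires rejects the sign pattern of every atom of $\pi$.

By Lemma 3.2, the integral of $f(x)-\sum_i x_i^+$ under $\pi$ is at least $0.99\varepsilon$. By (6), its Gaussian expectation is at most $0.35\varepsilon$. Hence $\pi$ makes an error of at least $0.003/n$ on one of the two recourse functions $f$ and $\sum_i x_i^+$. Both have descriptions of size $S^{O(\log S)}$, however many scenarios are used.

### 4.5. Scope of the reduction

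The recourse variables are essential to our argument. We prove no hardness for an explicitly listed system (1), nor for the volume of a polytope given by its facets. We also do not know whether the size in Theorem 3.1 can be made polynomial. The two reductions to network problems in the next section do run in polynomial time.

## 5. Transportation networks with random demands

We turn to the model of [24] and [16, Section 5]. An undirected graph has edge capacities $c_e\ge0$. The centered demands $\xi_v\sim\mathcal N(0,\sigma_v^2)$ are independent. The number $x_v$ is the production capacity at node $v$ minus its mean demand, and may have either sign. By the Gale–Hoffman theorem, the probability that all demands can be met is

$$\beta(x,c)=\mathbb P\bigl(\xi(U)\le x(U)+c(\partial U)\ \text{ for all node sets }U\bigr). \tag{10}$$

Here $\xi(U)=\sum_{v\in U}\xi_v$, the sums $x(U)$ and $c(\partial U)$ are defined likewise, and $\partial U$ is the set of edges leaving $U$.

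**Theorem 5.1.** *Let $x,c$ be rational and given in binary. Let the integers $\sigma_v\ge0$ and $k\ge1$ be given in unary. The right partial derivatives $\partial^+\beta/\partial x_v$ can be approximated within $1/k$ in deterministic polynomial time if and only if* (P) *holds.*

The proof uses junction nodes, where $\sigma_v=0$, and exponentially small capacities. The next theorem needs neither.

**Theorem 5.2.** *Let all $\sigma_v=1$, and let $x,c$ be integers given in unary. The cases $\beta\ge0.9$ and $\beta\le0.1$ can be distinguished in deterministic quasi-polynomial time if and only if* (QF) *holds. A polynomial-time algorithm would solve CAP for formulas in polynomial time.*

By the results of Murray and Williams [22], (QF) implies that some language in nondeterministic quasi-polynomial time has no formulas of polynomial size.

Both proofs use the following construction. A *block* is a capacitated graph with $\nu$ nodes and a number $\lambda_v$ at each node. Define

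$$E(U)=\lambda(U)-c(\partial U),\qquad G(\xi)=\max_U\{\xi(U)+E(U)\}\ge0 .$$

Given $Q>0$ and a threshold $T$, add a hub $0$ and join it to every node by an edge of capacity $Q$. Set $x_v=Q-\lambda_v$ in the block and $x_0=T-\nu Q$. For a subset $U$ of the block, substitution shows that the inequalities (10) for $U\cup\{0\}$ and for $U$ are, respectively,

$$\xi_0+\xi(U)+E(U)\le T,\qquad \xi(U)+E(U)\le2Q|U|. \tag{11}$$

The first family says that $\xi_0+G(\xi)\le T$. The second holds whenever $\xi_v\le Q$ and $\lambda_v\le Q$ throughout the block.

The next lemma is a form of the classical simulation of circuits by cuts [12]. It uses the correspondence between quadratic Boolean functions and cuts [23]. A *monotone* circuit has AND and OR gates with two inputs each.

**Lemma 5.1.** *Given a monotone circuit $H$ and $\kappa\in\{0,1\}$, one can construct in polynomial time a block with integer data, whose nodes are the inputs and gates of $H$, with the following properties.*

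1. *Among sets whose input part is $s$, its function $E_\kappa$ is maximized only by the set of nodes that carry the value one on input $s$.*
2. *The maximal values $e_\kappa(s)$ satisfy $e_1(s)-e_0(s)=H(s)$.*
3. *There is a computable integer bound $B\ge\sum_v|\lambda_v|+\sum_ec_e$, common to both blocks, of polynomial bit length. It is polynomially bounded if $H$ is a formula of logarithmic depth.*

*Proof.* Working backwards from the output, define $\omega_g=2+2\sum_h\omega_h$. The sum runs, with multiplicity, over the gates $h$ that read $g$. Let $g',g''$ be the inputs of $g$. Put $\vartheta_g=3$ for AND and $\vartheta_g=1$ for OR. For the indicator vector $w$ of $U$, define

$$E_\kappa(U)=\kappa w_{\rm out}+\sum_g\omega_gw_g(2w_{g'}+2w_{g''}-\vartheta_g).$$

The identity $2w_gw_h=w_g+w_h-|w_g-w_h|$ puts this in the form $\lambda(U)-c(\partial U)$ with $c\ge0$.

The coefficient of $w_g$ is $\omega_g(2w_{g'}+2w_{g''}-\vartheta_g)$ plus a number in $[0,\omega_g-1]$. The expression in parentheses is odd, and it is positive exactly when $g$ should output one. Correcting a wrongly evaluated gate therefore strictly increases $E_\kappa$. This proves assertions 1 and 2.

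The weights are at most exponential in the number of gates. For a formula they are at most exponential in the depth. This proves assertion 3. □

By Lemma 6.1, CAP reduces to approximating $\pi_H:=\mathbb P(H(s)=1)$ within $1/(20N)$, where $H$ is monotone, has $N$ inputs, and $s$ is uniform. If we start from a formula, $H$ is a formula of logarithmic depth.

*Proof of Theorem 5.1.* If (P) holds, derandomize Proposition 6.2.

For the converse, put $\delta=1/(100N)$. Take the block of Lemma 5.1 with $\kappa=0$ and multiply its data by $\delta/(NB)$. Then $\sum|\lambda_v|+\sum c_e\le\delta/N$. Give the inputs standard deviation one and the gates standard deviation zero. Add a hub with $T=0$ and $Q=\sigma_0=2N/\delta$.

Let $\mathcal G$ be the event that the second family in (11) holds. Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le N/Q^2\le\delta$.

Now increase $x_{\rm out}$ by $h\ge0$, which decreases $\lambda_{\rm out}$ by $h$. This does not change $\mathcal G$. Indeed, deleting the output node from $U$ increases $\xi(U)+E(U)-2Q|U|$ by at least $2Q-1$. So the inequalities of that family which contain the output node are redundant.

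Let $G_h$ be the new maximum. We have $\beta=\mathbb E[\mathbf 1_{\mathcal G}\Phi(-G_h/\sigma_0)]$, where $\Phi$ is the standard normal distribution function, and $0\le G-G_h\le h$. Dominated convergence gives

$$\sqrt{2\pi}\,\sigma_0\,\frac{\partial^+\beta}{\partial x_{\rm out}}=\mathbb E\Bigl[\mathbf 1_{\mathcal G}\,e^{-G^2/(2\sigma_0^2)}D\Bigr],\qquad D:=\lim_{h\downarrow0}\frac{G-G_h}{h}\in[0,1]. \tag{12}$$

With probability at least $1-2\delta$, every input satisfies $|\xi_i|>2\delta/N$. Then every maximizing set has input part $s(\xi)$, and Lemma 5.1 gives $D=H(s(\xi))$. Moreover,

$$\mathbb E\bigl[1-e^{-G^2/(2\sigma_0^2)}\bigr]\le\frac{\mathbb EG}{\sigma_0}\le\frac{N+1}{\sigma_0}\le\delta .$$

Thus (12) differs from $\pi_H$ by at most $4\delta$. Approximating the derivative with $k=3\sigma_0/\delta$ determines $\pi_H$ within $5\delta=1/(20N)$. This proves (P). □

*Proof of Theorem 5.2.* If (QF) holds, apply it to the formula of Proposition 6.1.

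For the converse, let $H$ be a monotone formula of logarithmic depth with $\Gamma$ gates. Define

$$L=20N(2\Gamma+8),\qquad K=4NL^2B^2,\qquad R=NK^2.$$

These integers are polynomially bounded. Multiply the data of both blocks in Lemma 5.1 by $L$. To each input node attach $K^2-1$ leaves with $\lambda_v=0$, using edges of capacity $R$. Give every node a standard normal demand. Denote the resulting maxima by $G_0,G_1$ and the number of nodes by $\nu$.

Let $\zeta_i\sim\mathcal N(0,K^2)$ be the total demand of input $i$ and its leaves. We simplify $G_\kappa$ in three steps.

- Forcing each leaf to the same side as its input changes the maximum by at most $\sum_{\rm leaves}(|\xi_v|-R)^+$. This has expectation at most $NK^2/(4R)\le1$.
- Deleting the gate demands changes it by at most $\sum_g|\xi_g|$. This has expectation at most $\Gamma$.
- What remains is $\max_s\{\sum_i\zeta_is_i+Le_\kappa(s)\}$. It differs from its value at $s=s(\zeta)$ by at most $2LB$, and only if some $|\zeta_i|\le2LB$. The expected difference is at most $4NL^2B^2/K=1$.

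Since $e_1-e_0=H$, we obtain

$$\bigl|\mathbb EG_1-\mathbb EG_0-L\pi_H\bigr|\le2\Gamma+4. \tag{13}$$

It therefore suffices to find each $\mathbb EG_\kappa$ within $2$. Take the disjoint union of $M=100\nu$ copies of its block. Add a hub with $\sigma_0=1$, $Q=LB+10M\nu$ and $T=Mj$, where $j$ is an integer.

The second family in (11) fails with probability at most $M\nu/Q^2\le0.01$. Since $G_\kappa$ is $\sqrt\nu$-Lipschitz, the sum of $\xi_0$ and the $M$ independent maxima has variance at most $1+M\nu$. Chebyshev's inequality yields

$$\beta\ge0.97\ \text{ if }j\ge\mathbb EG_\kappa+1,\qquad \beta\le0.02\ \text{ if }j\le\mathbb EG_\kappa-1.$$

We know that $0\le\mathbb EG_\kappa\le\nu+LB$. Run the assumed algorithm for $j=0,\dots,\nu+LB+1$. The smallest accepted $j$ is within $2$ of $\mathbb EG_\kappa$. By (13), this determines $\pi_H$ within $(2\Gamma+8)/L=1/(20N)$. We have used polynomially many networks, each of polynomial unary length. □

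## 6. Appendix

We collect the auxiliary reduction and the sampling algorithms used above. The first lemma applies Berkowitz's method of eliminating negations on a slice of the cube [4].

**Lemma 6.1.** *From a circuit $C$ with $n$ inputs one can construct in polynomial time a monotone circuit $H$ with $N=20n^2$ inputs such that an approximation of $\pi_H$ within $1/(20N)$ decides CAP for $C$. If $C$ is a formula, $H$ can be chosen as a formula of logarithmic depth.*

*Proof.* Push all negations to the inputs. For a formula, first reduce the depth to logarithmic by Spira's theorem [26]. Let $T_j$ be the function that equals one when at least $j$ of its arguments do. The sorting networks of [1] give monotone circuits of logarithmic depth for these functions, constructible in polynomial time.

On the slice $\sum_{i\le N}s_i=N/2$, the negation of $s_i$ equals $T_{N/2}$ applied to the other $N-1$ bits. Make this replacement in $C$, call the result $\widetilde C$, and put

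$$H=T_{N/2+1}\vee\bigl(T_{N/2}\wedge\widetilde C\bigr).$$

A circuit of logarithmic depth unfolds into a formula of polynomial size, which gives the last assertion.

Writing $|s|=\sum_i s_i$, we have

$$\pi_H=\mathbb P(|s|>N/2)+\mathbb P(|s|=N/2)\;\mathbb P\bigl(C(s_1,\dots,s_n)=1\ \big|\ |s|=N/2\bigr).$$

The two binomial probabilities are computable, and the second is at least $1/(N+1)$. On the slice, the conditional probability that any of the first $n$ bits equals one, given its predecessors, is within $n/(2(N-n))$ of $1/2$. These bits are therefore within total variation distance $1/38$ of uniform. We recover the acceptance probability of $C$ with error at most $(N+1)/(20N)+1/38<1/6$. □

**Proposition 6.1.** *For rational data, (2) can be approximated within $1/k$ by a randomized algorithm in time polynomial in $k$ and the input length. For a network as in Theorem 5.2, one can construct in quasi-polynomial time a formula whose acceptance probability is within $0.1$ of $\beta$.*

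*Proof.* Round each component of $\xi$ upwards to a multiple of $h=1/(100mk)$. The result $\hat\xi$ satisfies $\xi\le\hat\xi\le\xi+h\mathbf 1$. Solvability is preserved when $\xi$ decreases, and the laws of $\xi$ and $\xi+h\mathbf 1$ have total variation distance at most $h\sqrt m$. Rounding thus changes the probability by at most $1/(100k)$.

Each $\hat\xi_i$ can be simulated within total variation distance $h$ by a table indexed by $O(\log(1/h))$ random bits, with entries bounded by $1/h$. Solving one linear program for each of $O(k^2)$ samples proves the first assertion.

For a network, apply the same rounding with $k=1$ and with $m$ the number of nodes. Testing one sample is then a maximum flow problem with polynomially bounded integer capacities, after scaling. By [19], such problems have uniform randomized circuits of polynomial size and polylogarithmic depth. We may take their error probability to be at most $0.05$. Compose such a circuit with the tables and unfold it into a formula. □

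**Proposition 6.2.** *The approximation problem of Theorem 5.1 has a randomized polynomial-time algorithm.*

*Pro* Let $J=\{v:\sigma_v>0\}$ and $r=|J|$. Suppose that $r=0$, or that an inequality (10) with $U\cap J=\emptyset$ fails. Both conditions can be checked by linear programming, and in either case all right derivatives are zero.

Otherwise, write $\xi_v=\sigma_v(\zeta_v+\tau)$ for $v\in J$, where $\tau$ is the average of the standardized demands. Then $\tau\sim\mathcal N(0,1/r)$ is independent of $\zeta$. Thus $\beta=\mathbb E\,\Phi(\sqrt r\,\tau^*)$, where

$$\tau^*=\min_{U\cap J\ne\emptyset}\ \frac{x(U)+c(\partial U)-\sum_{v\in U\cap J}\sigma_v\zeta_v}{\sigma(U)} .$$

This representation remains valid when $x_v$ increases. The right derivative $D_v$ of $\tau^*$ with respect to $x_v$ lies in $[0,1]$, so

$$\frac{\partial^+\beta}{\partial x_v}=\mathbb E\bigl[\sqrt r\,\Phi'(\sqrt r\,\tau^*)\,D_v\bigr].$$

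The integrand is bounded by $\sqrt r$, so polynomially many samples suffice.

The number $\tau^*$ is the value of the linear program that maximizes $\tau$ subject to the flow constraints. Its right derivative is obtained by optimizing over the optimal dual solutions. Both are computable in polynomial time for rational samples.

Finally, $\tau^*$ is Lipschitz in $\zeta$. If the network has $\nu$ nodes, $D_v$ is constant on the cells of an arrangement of at most $4^\nu$ hyperplanes in the space of standardized demands. A standard normal vector lies within distance $h$ of a given hyperplane with probability at most $h$. Samples with $O(\nu+\log k)$ binary digits therefore give the required accuracy. □

## References

[1] M. Ajtai, J. Komlós and E. Szemerédi, *Sorting in $c\log n$ parallel steps*, Combinatorica **3** (1983), 1–19.

[2] I. Bárány and Z. Füredi, *Computing the volume is difficult*, Discrete Comput. Geom. **2** (1987), 319–326.

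[3] A. Barvinok, *Computing Gaussian and exponential integrals in $\mathbb R^n$*, arXiv:2606.23556, 2026.

[4] S. Berkowitz, *On some relationships between monotone and non-monotone circuit complexity*, Technical report, University of Toronto, 1982.

[5] A. Condon, *Space-bounded probabilistic game automata*, J. ACM **38** (1991), 472–494.

[6] D. Dobkin, R. J. Lipton and S. Reiss, *Linear programming is log-space hard for P*, Inform. Process. Lett. **8** (1979), 96–97.

[7] M. Dyer and A. Frieze, *On the complexity of computing the volume of a polyhedron*, SIAM J. Comput. **17** (1988), 967–974.

[8] M. Dyer, A. Frieze and R. Kannan, *A random polynomial-time algorithm for approximating the volume of convex bodies*, J. ACM **38** (1991), 1–17.

[9] G. Elekes, *A geometric inequality and the complexity of computing volume*, Discrete Comput. Geom. **1** (1986), 289–292.

[10] L. Fortnow and C. Lund, *Interactive proof systems and alternating time-space complexity*, Theoret. Comput. Sci. **113** (1993), 55–73.

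[11] O. Goldreich, *In a world of P = BPP*, Studies in Complexity and Cryptography, Lecture Notes in Computer Science, vol. 6650, Springer, 2011, 191–232.

[12] L. M. Goldschlager, R. A. Shaw and J. Staples, *The maximum flow problem is log space complete for P*, Theoret. Comput. Sci. **21** (1982), 105–111.

[13] S. Goldwasser, Y. T. Kalai and G. N. Rothblum, *Delegating computation: interactive proofs for muggles*, J. ACM **62** (2015), Article 27.

[14] G. A. Hanasusanto, D. Kuhn and W. Wiesemann, *A comment on "Computational complexity of stochastic programming problems"*, Math. Program. **159** (2016), 557–569.

[15] P. Harsha, A. Klivans and R. Meka, *An invariance principle for polytopes*, J. ACM **59** (2012), Article 29.

[16] R. Henrion and A. Möller, *A gradient formula for linear chance constraints under Gaussian distribution*, WIAS Preprint No. 1687, Berlin, 2012.

[17] P. Hrubeš, *On ε-sensitive monotone computations*, Comput. Complexity **29** (2020), Article 6.

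[18] R. Impagliazzo, V. Kabanets and A. Wigderson, *In search of an easy witness: exponential time vs. probabilistic polynomial time*, J. Comput. System Sci. **65** (2002), 672–694.

[19] R. M. Karp, E. Upfal and A. Wigderson, *Constructing a perfect matching is in random NC*, Combinatorica **6** (1986), 35–48.

[20] J. Luedtke and S. Ahmed, *A sample approximation approach for optimization with probabilistic constraints*, SIAM J. Optim. **19** (2008), 674–699.

[21] C. Lund, L. Fortnow, H. Karloff and N. Nisan, *Algebraic methods for interactive proof systems*, J. ACM **39** (1992), 859–868.

[22] C. Murray and R. Williams, *Circuit lower bounds for nondeterministic quasi-polytime: an easy witness lemma for NP and NQP*, Proc. 50th ACM Symposium on Theory of Computing, 2018, 890–901.

[23] J.-C. Picard and H. D. Ratliff, *Minimum cuts and related problems*, Networks **5** (1975), 357–370.

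[24] A. Prékopa, *Stochastic Programming*, Kluwer, Dordrecht, 1995.

[25] A. Shapiro and A. Nemirovski, *On complexity of stochastic programming problems*, Continuous Optimization (V. Jeyakumar and A. Rubinov, eds.), Springer, 2005, 111–146.

[26] P. M. Spira, *On time-hardware complexity tradeoffs for Boolean functions*, Proc. 4th Hawaii International Conference on System Sciences, 1971, 525–527.
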